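\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{On the solvability and convergence of maximum entropy\\
least-squares approximation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear system obtained when the weights of a least-squares
spline fit are chosen to maximize entropy at a prescribed mean squared error.
Amodio, Brugnano and Iavernaro proved that, if this error is close to that of
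ordinary least squares and the ordinary residuals are not all of the same
size, then the system has a locally unique solution, to which a nonlinear
Gauss--Seidel iteration converges locally.

We derive both conclusions from one contraction argument. The weight update is
constant on a hyperplane, and the least-squares step is tangent to that
hyperplane, so their composition has zero derivative at the uniform weights.
The only derivative that has to be computed is that of a scalar function. The
argument covers vector-valued data at no extra cost, and shows that the
iteration converges when started from the uniform weights.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec_intro}

A few outliers are enough to spoil an Ordinary Least Squares (OLS) fit. A
classical remedy is to alternate between solving a weighted problem and
lowering the weights of the points with large residuals \cite{HoWe77}. In the
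Maximum Entropy Weighted Least Squares (MEWLS) method, the weights come from
Jaynes' principle \cite{Ja57}: they form the probability distribution of
largest entropy for which the mean squared error takes a prescribed value.

The method, together with an alternating algorithm for its optimality
conditions, was introduced for polynomials by Giordano and Iavernaro
\cite{GiIa21}. It was carried over to spline curves in \cite{BrGiIaRu24} and to
bivariate splines by Amodio, Brugnano and Iavernaro \cite{AmBrIa26}. Theorem~1
of the latter paper establishes solvability, and local convergence of the
algorithm, near the OLS solution. Its proof, the only one we know of, computes
the seven nonzero blocks of the Jacobian of the full system. Jensen's
inequality and a Schur complement show that this matrix is invertible at the
OLS solution, which yields solvability. Convergence takes a second argument,
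based on the linearization theory of nonlinear Gauss--Seidel methods
\cite{Rhe98} and on an estimate of the block iteration matrix.

Here we work with a single sweep of the algorithm, viewed as a map from weights
to weights. A geometric observation shows that its derivative vanishes at the
OLS solution, and Banach's fixed point theorem then gives existence, uniqueness
and convergence together. The block Jacobian, Jensen's inequality, the Schur
complement and the Gauss--Seidel theory are not needed.

Several ingredients have precedents. The coefficients are already regarded as
functions of the weights in \cite{GiIa21}. Subtracting the target value from
the constrained quantity is a standard device in maximum entropy computations
(see, e.g., \cite{AgAlLe79}). Banach's theorem was applied by Chen et al.\
\cite{Ch15} to the related correntropy iteration, where the exponent in the
weights is fixed in advance; in MEWLS it is an unknown that changes at every
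sweep. The relation with the proof in \cite{AmBrIa26} is detailed in
Remark~\ref{rem_compare}.

Section~\ref{sec_entropy} recalls the MEWLS system, and
Section~\ref{sec_results} contains the algorithm, the theorem and its complete
proof. The next two sections are complements on the meaning of uniqueness: the
system may have other, distant solutions (Section~\ref{sec_example}), but the
one we construct is the only global maximizer of the entropy
(Section~\ref{sec_application}). Section~\ref{sec_conclusions} gives some
closing comments.

\section{The maximum entropy weighted least-squares system}
\label{sec_entropy}

Let the rows of $\cQ\in\RR^{m\times s}$ be the data points and the rows of
$\cP\in\RR^{n\times s}$ the unknown control points. Let $\cB\in\RR^{m\times n}$
contain the values of the $n$ basis functions at the $m$ data sites. In
\cite{AmBrIa26} these functions are tensor-product B-splines. We only use that
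$\cB$ has rank $n$, which is also required there in order to form
$(\cB^\top\cB)^{-1}$.

We write $\sigma_i(\cP)$ for the squared Euclidean norm of the $i$th row of
$\cB\cP-\cQ$, and $\sigma(\cP)\in\RR^m$ for the vector of these squared
residuals. Furthermore, $\one=(1,\dots,1)^\top\in\RR^m$, exponentials of vectors
are taken entrywise, $\|\cdot\|$ is the Euclidean norm or the induced matrix
norm, and smooth means $C^\infty$.

Given a target mean squared error $E$, the MEWLS problem in the unknowns $\cP$
and $w\ge0$ is
\begin{equation}
\label{constr}
\mbox{maximize}\quad H(w)=-\sum_{i=1}^m w_i\log w_i
\qquad\mbox{subject to}\quad \one^\top w=1,\quad w^\top\sigma(\cP)=E .
\end{equation}
With $\cW=\diag(w)$, and $\mu\in\RR$ the multiplier of the second constraint,
the associated system is
\begin{subequations}
\label{sys}
\begin{gather}
\cB^\top\cW\cB\,\cP=\cB^\top\cW\cQ, \label{sysa}\\
\sum_{i=1}^m\bigl(\sigma_i(\cP)-E\bigr)\,e^{-\mu\sigma_i(\cP)}=0, \label{sysb}\\
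w=\frac{e^{-\mu\sigma(\cP)}}{\one^\top e^{-\mu\sigma(\cP)}}. \label{sysc}
\end{gather}
\end{subequations}
This is the system $F(\cP,\mu,w)=0$ of \cite{AmBrIa26}. For any $w$ with
positive entries, normalized or not, \eqref{sysa} has the unique solution
$$
L(w)=(\cB^\top\cW\cB)^{-1}\cB^\top\cW\cQ,
$$
which depends smoothly on $w$. The OLS weights, control points and error are
$$
w^*=\frac1m\one,\qquad \cP^*=L(w^*),\qquad E^*=\frac1m\one^\top\sigma(\cP^*).
$$
Thus $\cP^*$ minimizes $\one^\top\sigma(\cP)$, and $(\cP^*,0,w^*)$ solves
\eqref{sys} for $E=E^*$. In \cite{AmBrIa26}, $E$ and $E^*$ are denoted by
$\overline{E^2}$ and $\overline{E^2}_{\mathrm{uw}}$.

\section{The iteration and the theoretical results}
\label{sec_results}

The nonlinear Gauss--Seidel method solves the three parts of \eqref{sys} in
turn, as shown in Algorithm~\ref{Alg1}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State choose positive weights $w^{(0)}$ (in \cite{AmBrIa26}, $w^{(0)}=w^*$)
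\For{$j=0,1,2,\dots$}
\State $\cP^{(j+1)}\gets L(w^{(j)})$
\State $\mu^{(j+1)}\gets$ the root of \eqref{sysb} with $\cP=\cP^{(j+1)}$
\State $w^{(j+1)}\gets$ the right-hand side of \eqref{sysc} at
       $(\cP^{(j+1)},\mu^{(j+1)})$
\EndFor
\end{algorithmic}
\caption{Nonlinear Gauss--Seidel iteration for system \eqref{sys}}
\label{Alg1}
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem 1]{AmBrIa26}}]
\label{maintheo}
Suppose that $\sigma_1(\cP^*),\dots,\sigma_m(\cP^*)$ are not all equal. Then
there are $\delta>0$ and a closed ball $K\subset(0,\infty)^m$ centered at $w^*$
such that, whenever $|E-E^*|<\delta$:
\begin{itemize}
\item[(a)] system \eqref{sys} has exactly one solution $(\cP(E),\mu(E),w(E))$
with weight vector in $K$, and $w(E)$ is interior to $K$;
\item[(b)] for every $w^{(0)}\in K$, Algorithm~\ref{Alg1} is well defined and
converges to this solution.
\end{itemize}
\end{theorem}

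The triples $(\cP,\mu,w)$ with $w\in K$ form a neighborhood both of the OLS
solution and of the solution in (a). Hence the theorem of \cite{AmBrIa26} is
contained in the case $s=1$, $E<E^*$. The uniqueness proved there is likewise
local, and Section~\ref{sec_example} shows that it cannot be global.

\begin{proof}
\emph{Step 1: the weight update is constant on a hyperplane.}
Put $z=\sigma(\cP)-E\one$. After each exponential is multiplied by $e^{\mu E}$,
equations \eqref{sysb} and \eqref{sysc} become
\begin{equation}
\label{shifted}
h(\mu,z):=\sum_{i=1}^m z_i\,e^{-\mu z_i}=0,
\qquad
w=\frac{e^{-\mu z}}{\one^\top e^{-\mu z}} .
\end{equation}
If $z\neq0$, then $\partial_\mu h=-\sum_i z_i^2e^{-\mu z_i}<0$, so
$h(\cdot,z)$ has at most one real root. If, in addition, $z$ lies in the
hyperplane $\Pi=\{z:\one^\top z=0\}$, then this root is $\mu=0$ and it gives
$w=w^*$.

The vector $z^*=\sigma(\cP^*)-E^*\one$ lies in $\Pi$ by the definition of
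$E^*$, and is nonzero by hypothesis. We apply the implicit function theorem to
the scalar equation $h=0$ at $(0,z^*)$. It shows that the root exists, and is a
smooth function $\hat\mu(z)$, on an open ball $Z\not\ni0$ centered at $z^*$.
Therefore \eqref{shifted} defines a smooth map $w=g(z)$ on $Z$, with
$g\equiv w^*$ on $Z\cap\Pi$.

\smallskip
\emph{Step 2: the least-squares step is tangent to that hyperplane.}
Let $f(w,E)=\sigma(L(w))-E\one$, so that $f(w^*,E^*)=z^*$. Let $N$ be the open
neighborhood of $(w^*,E^*)$ on which $w$ is positive and $f(w,E)\in Z$. On $N$,
one sweep of Algorithm~\ref{Alg1} is the smooth map
$$
T(w,E)=g(f(w,E)),\qquad\mbox{with}\quad T(w^*,E^*)=w^* .
$$
Since $L(w^*)$ minimizes $\one^\top\sigma$, the function
$w\mapsto\one^\top f(w,E^*)$ has a minimum at $w^*$. Its derivative vanishes
there, which means that the range of $\partial_wf(w^*,E^*)$ lies in $\Pi$. By
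Step~1, $g'(z^*)$ vanishes on $\Pi$. Consequently,
\begin{equation}
\label{zero}
\partial_wT(w^*,E^*)=g'(z^*)\,\partial_wf(w^*,E^*)=0 .
\end{equation}

\smallskip
\emph{Step 3: contraction.}
By \eqref{zero} and continuity, there are $\rho,\delta>0$ such that
$(w,E)\in N$ and $\|\partial_wT(w,E)\|\le1/2$ whenever $|E-E^*|<\delta$ and $w$
belongs to $K=\{w:\|w-w^*\|\le\rho\}$. Decrease $\delta$ so that also
$\|T(w^*,E)-w^*\|<\rho/2$ for these $E$. By the mean value inequality,
$T(\cdot,E)$ has Lipschitz constant at most $1/2$ on $K$. It maps $K$ into its
interior, because
$$
\|T(w,E)-w^*\|\le\tfrac12\|w-w^*\|+\|T(w^*,E)-w^*\|<\rho .
$$
By Banach's theorem, $T(\cdot,E)$ has exactly one fixed point $w(E)$ in $K$,
necessarily interior, and $\|w^{(j)}-w(E)\|\le2^{-j}\|w^{(0)}-w(E)\|$ for every
$w^{(0)}\in K$.

A triple with $w\in K$ solves \eqref{sys} if and only if $\cP=L(w)$,
$\mu=\hat\mu(f(w,E))$ and $w=T(w,E)$. This proves (a). Finally,
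$\cP^{(j+1)}=L(w^{(j)})$ and $\mu^{(j+1)}=\hat\mu(f(w^{(j)},E))$ converge to
$\cP(E)$ and $\mu(E)$ by continuity, which proves (b).
\end{proof}

\begin{remark}
\label{rem_smooth}
Two further facts obtained in the course of the proof in \cite{AmBrIa26} also
follow. First, the solution is smooth in $E$. Indeed, $I-\partial_wT$ is
invertible because $\|\partial_wT\|\le1/2$, so the implicit function theorem
applies to $w=T(w,E)$ at each $(w(E),E)$, and by (a) the smooth branch it
provides is $w(\cdot)$. Second, the iteration becomes arbitrarily fast as
$E\to E^*$. Indeed, $w(E^*)=w^*$, so the iteration matrix
$\partial_wT(w(E),E)$ is $O(|E-E^*|)$ by \eqref{zero}.
\end{remark}

\begin{remark}
\label{rem_compare}
The monotonicity of $h$, the constancy of $g$ on $\Pi$ and the tangency in
Step~2 play the roles of the relations $s^*<0$, $D^*=0$ and $d^*=0$, which are
found in \cite{AmBrIa26} by evaluating the Jacobian. The saving has two
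sources. In the variable $z$, the first property is the sign of a sum of
squares, and the other two need no calculation. Moreover, by passing to $T$ we
avoid inverting either the Jacobian or its block triangular part.
\end{remark}

\section{An illustrative example}
\label{sec_example}

We fit a constant to three values, taking $\cB=(1,1,1)^\top$ and
$\cQ=(0,0,1)^\top$. Then $\cP^*=1/3$, $\sigma(\cP^*)=(1/9,1/9,4/9)^\top$ and
$E^*=2/9$, so Theorem~\ref{maintheo} applies. For $p\in(0,1)$, $p\ne1/2$,
consider
$$
\cP=p,\qquad
\mu=\frac1{1-2p}\log\frac{1-p}{2p},\qquad
w=\Bigl(\frac{1-p}2,\frac{1-p}2,p\Bigr)^\top .
$$
We have $L(w)=w_3=p$, $\;w_3/w_1=e^{-\mu(1-2p)}=e^{-\mu(\sigma_3-\sigma_1)}$
and $w^\top\sigma=p(1-p)$. Hence this triple solves \eqref{sys} with
$E=p(1-p)$, and every $E\in(0,1/4)$ has the two solutions given by
$$
p_\pm=\tfrac12\pm\sqrt{\tfrac14-E}.
$$
As $E\to E^*$, the solution with $p_-$ tends to the OLS solution, while
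$p_+\to2/3$.

Both solutions attract the iteration. The weights computed from $\cP=p$ satisfy
$(1-w_3)p^2+w_3(1-p)^2=E$, so the next value of $\cP$ is
$w_3=(E-p^2)/(1-2p)$. This is Newton's method for $p(1-p)=E$, whose roots
$p_\pm$ are simple. Uniqueness in Theorem~\ref{maintheo}, and in
\cite{AmBrIa26}, must therefore refer to a neighborhood of the OLS solution.

\section{Application to the entropy maximization problem}
\label{sec_application}

For the optimization problem itself, uniqueness does hold globally.

\begin{corollary}
\label{cor}
Under the hypothesis of Theorem~\ref{maintheo}, if $E<E^*$ is close enough to
$E^*$, then $(\cP(E),w(E))$ is the only global maximizer of \eqref{constr}.
\end{corollary}

\begin{proof}
On the probability simplex, $H$ is continuous (with $0\log0=0$) and attains its
maximum only at $w^*$. So there is $\eta<H(w^*)$ such that every probability
vector with $H(w)\ge\eta$ lies in $K$. By Remark~\ref{rem_smooth},
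$H(w(E))\ge\eta$ for $E$ near $E^*$. The feasible pairs $(\cP,w)$ with
$H(w)\ge\eta$ then form a nonempty closed set. This set is bounded, since the
weights in $K$ are bounded away from zero and $\cB$ has rank $n$. Thus
maximizers exist, and all of them have $w\in K$.

At a maximizer, the gradients of $H$ and of the two constraints are linearly
dependent. That is, for some $(\alpha,\lambda,\mu)\ne0$,
$$
\alpha(1+\log w_i)+\lambda+\mu\,\sigma_i(\cP)=0\quad(i=1,\dots,m),
\qquad
\mu\,\cB^\top\cW(\cB\cP-\cQ)=0 .
$$
If $\mu=0$, then $\alpha\ne0$ and $w=w^*$, which gives the contradiction
$E=\frac1m\one^\top\sigma(\cP)\ge E^*$. Hence $\mu\neq0$ and $\cP=L(w)$. If
$\alpha=0$, the $\sigma_i(\cP)$ are all equal, and thus equal to $E$. This
contradicts $f(w,E)\in Z$, since $0\notin Z$. We may therefore take $\alpha=1$.
The displayed equations and the two constraints then give \eqref{sys}, and
Theorem~\ref{maintheo}(a) identifies the maximizer.
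\end{proof}

\section{Conclusions}
\label{sec_conclusions}

Local solvability of the MEWLS system and convergence of the Gauss--Seidel
iteration both follow from \eqref{zero}: at the OLS solution, one sweep is
insensitive, to first order, to the weights it starts from. The proof uses no
property of splines and applies to data of any dimension. Like the original
one, it gives no explicit value of $\delta$. It therefore does not account for
the fast convergence observed in \cite{AmBrIa26} when $E$ is much smaller
than $E^*$.

\end{document}
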